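# The Price of Clock Skew in Stochastic Games with Unknown Independent Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what decentralized learners lose when they do not share a clock. For $n$-player stochastic games with unknown independent chains, Etesami (2026a) obtained regret $\widetilde O(n\sqrt T)$ without synchronized episodes, but with all players starting in the same round. We let the start times differ by up to $W$ rounds and prove matching upper and lower bounds in three regimes. For local chains of constant size, mixing time and cover time, the minimax regret is $\widetilde\Theta(\sqrt T)$ when $W=0$. It is $\widetilde\Theta(W^{1/3}T^{2/3})$ when $1\le W\le T$ and $n\ge 4T^7$, so a skew of one round already changes the exponent. With unrestricted skew it is $\widetilde\Theta(n^{1/4}\sqrt T)$ for $\sqrt n\le T\le n^{\alpha}$ and any fixed $\alpha<4/7$. The lower bounds hold in self-play, in fixed games, for every learning rule. We also show that the algorithm of Etesami (2026a) can have regret $\Omega(\sqrt{nT})$ even with a common start.

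## 1 Introduction

A player in a stochastic game judges a policy by the long-run payoff it would earn if everybody stopped adapting. The player observes something else: rewards along a trajectory on which the others keep adapting, and on which their states lag behind their policies. The usual remedy is for all players to freeze their policies at agreed times. What does it cost to do without such an agreement?

Games with *independent chains* are a natural place to ask. Each player controls its own Markov chain, and players interact only through rewards. Etesami (2026a) gave a mirror-descent algorithm for these games that updates in every round and uses no synchronized episodes. For fixed local parameters and a fixed exploration floor, its regret is $\widetilde O(n\sqrt T)$.

In that model, however, all players begin in round zero and can count rounds. Synchronized episodes are therefore available without any signal. To make the absence of synchronization a real constraint, we let the players start at different times, which they do not know. In static games this is harmless, because adversarial bandit algorithms have $O(\sqrt T)$ regret whatever the others do. We show that with two states per player the cost is polynomial.

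The mechanism is as follows. Let each player's state be a noisy record of its last action, and take two identical populations, one started a round after the other. In real play, the states of the early population match the actions of the late one. Under the stationary law of the current policies they do not match, if the policies have just changed. A payoff triggered by this mismatch counts toward regret but is never observed. The main work is to show that a fixed game can force every rule to keep changing its policies.

### 1.1 Related Work

Games with independent chains were studied by Altman et al. (2008). Etesami (2022) and Qin and Etesami (2023) gave episodic learning algorithms for known and unknown kernels, respectively. The closest work is Etesami (2026a), from which we take the assumptions, the regret criterion and the idea of comparing play with frozen policies. We know of no earlier regret lower bound for this model beyond those inherited from single-agent problems.

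Positive results without synchronized updates exist for weakly acyclic games (Yongacoglu et al., 2023), linear-quadratic games (Chu et al., 2026) and Markov $\alpha$-potential games (Etesami, 2026b). The hardness results of Liu et al. (2022) and Foster et al. (2023) use transitions that other players influence, which our model excludes.

The exponent $2/3$ also governs bandits with switching costs (Dekel et al., 2014), and random signs on blocks of rounds are a standard tool against learners who switch rarely (Altschuler and Talwar, 2018). We use that tool, but our model has neither a switching cost nor a time-varying adversary, so both must be built from learners. Lemma 10 uses moment matching for Gaussian mixtures (Lepski et al., 1999; Cai and Low, 2011). Our algorithm adapts the statewise log-barrier method of Wei et al. (2020), which builds on Even-Dar et al. (2009), and adds the bonus of Auer et al. (2002).

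### 1.2 Contributions

- For skew $1\le W\le T$ and $n\ge4T^7$, every rule has regret $\Omega(W^{1/3}T^{2/3})$ (Theorem 7). Even at $W=1$, a $\sqrt T$ bound must therefore carry a power of $n$.
- For unrestricted skew and $T\le n^\alpha$ with $\alpha<4/7$, every rule has regret $\Omega(\min\{T,n^{1/4}\sqrt T\})$ (Theorem 11). For small $\epsilon$ and $n\ge\epsilon^{-29}$, average regret $\epsilon$ thus requires $\Omega(\sqrt n/\epsilon^2)$ rounds.
- One algorithm matches both bounds up to logarithms (Theorem 4). It reduces the factor $n$ of Etesami (2026a) to $n^{1/4}$ under arbitrary skew, and to a polylogarithm under a common start.
- With a common start and its prescribed stepsize, the algorithm of Etesami (2026a) can have regret $\Omega(\sqrt{nT})$ (Proposition 12).

### 1.3 Organization

Section 2 gives the model and Section 3 the tools for the lower bounds. Section 4 presents the algorithm. Sections 5 and 6 treat bounded and unrestricted skew, Section 7 treats mirror descent, and Section 8 concludes. The remaining proofs are in the appendices.

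**Notation.** We write $x\lesssim y$ for inequality up to a universal constant and $\mathrm{TV}$ for the total variation distance between laws. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(nT)$. We set $\operatorname{sign}(0)=1$, and $\Phi$ is the standard normal distribution function.

## 2 Problem Formulation

Each player $i\in[n]$ has:

- finite sets $\mathcal S_i$ of states and $\mathcal A_i$ of actions, of sizes at most $S_{\max}$ and $A_{\max}$;
- an unknown kernel $P_i(s_i'\mid s_i,a_i)$;
- an unknown reward $r_i(s,a)\in[0,1]$, a fixed function of the joint state and action.

**Assumption 1.** The joint kernel is $\prod_iP_i(s_i'\mid s_i,a_i)$.

**Assumption 2.** Under every stationary policy $\pi_i(a_i\mid s_i)$, the local chain contracts $\ell_1$ distances between distributions by a factor $1-\kappa$. Its expected cover time from every state is at most $H$.

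Let $\rho_j$ be the stationary state–action law of $\pi_j$. The long-run average payoff of a stationary profile is $V_i(\pi)=\mathbb E_{\otimes_j\rho_j}[r_i]$.

**Definition 1.** An *instance with skew $W$* consists of a game, an initial state, and start times $\sigma_i\in\{0,\dots,W\}$. A *rule* specifies a stationary idle policy, which a player follows before its start without observing anything. In each round $t\ge\sigma_i$, the rule selects a stationary policy $\pi_i^t$, and $A_i^t$ is drawn from $\pi_i^t(\cdot\mid S_i^t)$. The selection may use the player's own states, actions and rewards since its start, and private randomness.

All players run the same rule. The rule knows the player's state and action sets and the parameters $n,T,W,\kappa,H,S_{\max},A_{\max}$. It does not know $i$ or $\sigma_i$.

**Definition 2.** The regret of player $i$ against a stationary policy $\pi_i'$ is
$$
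\mathrm{Reg}_i(\pi_i')=\sum_{t=\sigma_i}^{\sigma_i+T-1}\Gamma_i^t(\pi_i'),\qquad \Gamma_i^t(\pi_i')=V_i(\pi_i',\pi_{-i}^t)-V_i(\pi^t).
$$

For $W=0$ this is the criterion of Etesami (2026a), except that we place no exploration floor on $\pi_i'$.

An instance is *binary* if each player has at most two states, has actions $\pm1$, and satisfies Assumption 2 with $\kappa=1/2$ and $H=4$. For a given rule, let $R$ be the supremum of $\mathbb E\,\mathrm{Reg}_i(\pi_i')$ over binary instances, players and comparators. The minimax regret $\mathfrak R(n,T,W)$ is the infimum of $R$ over rules.

## 3 Preliminaries on Virtual Samples, Registers and Observers

Our lower bounds fix a rule and use random instances, padded to $n$ players with single-state players of reward zero. The bound $R$ survives averaging over instances, even when the comparator depends on the instance.

Let $\mathcal H$ be generated by the instance and the entire play. Given $\mathcal H$, draw a *virtual sample* $(\bar S^t,\bar A^t)\sim\bigotimes_j\rho_j^t$, where $\rho_j^t$ is the stationary law of $\pi_j^t$. If $r_i=\frac12(1+a_iG)$ and $G$ depends only on other players, the regret against a constant action $b$ satisfies
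$$
2\,\mathrm{Reg}_i(b)=\sum_t\mathbb E\big[(b-\bar A_i^t)\,G(\bar S^t,\bar A^t)\mid\mathcal H\big].\tag{1}
$$

A *register* is a player with states $\pm1$ whose next state equals its action with probability $3/4$. It satisfies Assumption 2 with $\kappa=1/2$ and $H=4$, and
$$
2\,\mathbb E[S_j^{t+1}\mid\text{instance, play through round }t]=A_j^t,\qquad \mathbb E[2\bar S_j^t-\bar A_j^t\mid\mathcal H]=0.\tag{2}
$$

We draw initial states independently from the stationary laws of the idle policies. Suppose the rewards of a group of players depend only on that group. Adding $\sigma$ to all its start times then delays the law of its play by exactly $\sigma$ rounds.

The next lemma turns a difference between real and virtual samples into regret.

**Lemma 1.** Consider a random instance with at most $n-1$ players, drawn together with a function $F(s,a)\in[-1,1]$. Put $\mathbf F=(F(S^t,A^t))_{t<T}$ and $\bar f^t=\mathbb E[F(\bar S^t,\bar A^t)\mid\mathcal H]$, where $\mathcal H$ includes $F$. If $\mathrm{TV}(\mathbf F,-\mathbf F)\le1/2$, then for all deterministic $f_t\ge0$,
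$$
R\ge\frac14\sum_{t<T}f_t-\sum_{t<T}\mathbb E(f_t-\bar f^t)^+.
$$

We also use Khintchine's inequality: $\mathbb E|\sum_kx_kv_k|\ge\frac12\|x\|_2$ for independent uniform signs $v_k$.

## 4 A Learning Algorithm with Private Epochs

Fix $T\ge2$ and $\gamma\in(0,1)$. Let
$$
\Lambda=\log(2nS_{\max}A_{\max}T/\gamma),\qquad D=\lceil c(H+1/\kappa)\log(2nT)\rceil.
$$
Take the constant $c$ so large that $n(1-\kappa)^{D-1}\le1/T$, and that under any stationary policy a given state is missed for $D$ consecutive rounds with probability at most $1/T$. The latter follows by applying Markov's inequality to successive cover attempts.

**Algorithm 1** (player $i$; epoch length $B$, guard length $J$, stepsize $\eta\le1/4$). The idle policy and $\pi_{i,0}$ are uniform. In epoch $k=0,1,\dots$:

1. Play $\pi_{i,k}$ for $B$ rounds. Let $u_k=\sigma_i+kB+J$, a round the player locates by counting.
2. For each state $s$, let $\tau$ be its first visit in $[u_k+D,u_k+2D)$. Set $X_k(s,a)=\mathbf 1\{A_i^\tau=a\}\frac1D\sum_{l<D}r_i^{\tau+l}$, or $X_k(s,a)=0$ if there is no visit.
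3. With $\lambda_k(s)$ chosen to normalize the new policy, set
$$
\hat g_k(s,a)=\frac{X_k(s,a)+\eta/|\mathcal A_i|}{\pi_{i,k}(a\mid s)},\qquad \frac1{\pi_{i,k+1}(a\mid s)}=\frac1{\pi_{i,k}(a\mid s)}-\eta\hat g_k(s,a)+\lambda_k(s).
$$

We use two tunings.

- **(a)** For arbitrary skew: $J=0$, $B=3D$, $\eta=(D/n)^{1/4}\sqrt{A_{\max}\Lambda/T}$.
- **(b)** For skew $W\le T$: $J=W$, $B=3D+2W+\lceil W^{2/3}T^{1/3}\rceil$, $\eta=\sqrt{A_{\max}\Lambda B/T}$.

Let $\mathcal F_t$ be the global history up to and including $S^t$, and let $K=\lfloor T/B\rfloor$. Define
$$
q_k(s,a)=\frac{\mathbb E[X_k(s,a)\mid\mathcal F_{u_k}]}{\pi_{i,k}(a\mid s)}\in[0,1],\qquad \mathrm{adv}_k(s,a)=q_k(s,a)-\langle\pi_{i,k}(\cdot\mid s),q_k(s,\cdot)\rangle.
$$
The first lemma controls the bandit problem at each state.

**Lemma 2.** Every update changes each action probability by a factor in $[e^{-2\eta},e^{2\eta}]$. With probability at least $1-\gamma$, for all $i,s,a$,
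$$
\sum_{k<K}\mathrm{adv}_k(s,a)\lesssim A_{\max}\Lambda/\eta+\eta K.
$$

The second relates these quantities to stationary payoffs. It adds relative entropies over players, which costs $\sqrt n$ where a union bound costs $n$.

**Lemma 3.** Let $\varepsilon=\eta\sqrt{nD}+1/T$ under (a), and $\varepsilon=1/T$ under (b). For every $\pi_i'$ with stationary law $\rho'$,
$$
\Gamma_i^{u_k}(\pi_i')\le D\langle\rho',\mathrm{adv}_k\rangle+O(D\varepsilon).
$$
Moreover, $|\Gamma_i^t(\pi_i')-\Gamma_i^{u_k}(\pi_i')|\lesssim\varepsilon$ in all but $2J$ rounds of epoch $k$.

**Theorem 4.** Under Assumptions 1 and 2, with probability at least $1-\gamma$, for all $i$ and all stationary $\pi_i'$,
$$
\mathrm{Reg}_i(\pi_i')\lesssim\begin{cases}D^{7/4}\,n^{1/4}\sqrt{A_{\max}\Lambda T}&\text{under (a)},\\ D\sqrt{A_{\max}\Lambda}\,\big(\sqrt{DT}+W^{1/3}T^{2/3}\big)&\text{under (b)}.\end{cases}
$$

*Proof.* If the prescribed $\eta$ exceeds $1/4$, the bound is at least a constant multiple of $T$ and holds for any play. Otherwise, sum Lemma 3 over the complete epochs, apply Lemma 2, and charge $B$ for the remaining rounds. This gives
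$$
\mathrm{Reg}_i(\pi_i')\lesssim DBA_{\max}\Lambda/\eta+D\eta T+D\varepsilon T+JT/B.
$$
Substituting either tuning yields the claim. ∎

Taking $\gamma=1/T$ gives bounds in expectation. The two-armed bandit lower bound (Auer et al., 2002) applies, with the reward noise supplied by other players' states. Hence $\mathfrak R(n,T,0)=\widetilde\Theta(\sqrt T)$ for $n\ge3$.

## 5 A Tight Lower Bound for Bounded Skew

Throughout this section $1\le W\le T$ and $n\ge4T^7$. Fix a rule, and put
$$
\mu=1/(4T^2),\qquad d=T^5,\qquad R_1=4(R+1).
$$

### 5.1 A Clock Made of Learners

Rewards cannot depend on time, so we arrange layers of learners whose actions reveal it. A new layer receives an independent random reward sign on each set of rounds that the earlier layers cannot tell apart. If these sets are large, the layer must learn some of the signs, and in doing so it tells more rounds apart.

Let $\Omega=\{0,\dots,T-1\}\cup\{\bar0,\dots,\overline{T-1}\}$ contain a real and a virtual point for each round. Given a partition $\mathcal P$ of $\Omega$, write $[\omega]$ for the cell containing $\omega$.

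The *ideal learner* for $\mathcal P$ is a register that runs the rule from round $0$ and receives reward $\frac12(1+v_{[t]}A^t)$ in round $t$. Here $(v_C)_{C\in\mathcal P}$ are independent uniform signs. Define
$$
y_C^{\mathcal P}(t)=\mathbb E[v_CA^t],\qquad y_C^{\mathcal P}(\bar t)=\mathbb E[v_C\bar A^t],
$$
and set both to zero for $t<0$.

**Definition 3.** A *clock* is a sequence of partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots,\mathcal P_\ell$ obtained as follows. At step $k$, a cell $C_k\in\mathcal P_{k-1}$ is split into two nonempty cells according to whether $y_k:=y_{C_k}^{\mathcal P_{k-1}}$ exceeds a threshold $\theta_k$. We require $|y_k(\omega)-\theta_k|\ge\mu$ for all $\omega\in C_k$.

Necessarily $\ell<2T$. A *copy* of the clock consists of $\ell$ layers of $d$ registers, all with the same start time. Player $j$ in layer $k$ has independent uniform signs $(v_{j,C})_{C\in\mathcal P_{k-1}}$. For a vector $x$ of states or actions, put
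$$
Y_k(x)=\frac1d\sum_{j\in\text{layer }k}v_{j,C_k}x_j.
$$
Define decoders $\chi_k(a)\in\mathcal P_k$ recursively, starting from $\chi_0(a)=\Omega$. If $\chi_{k-1}(a)\ne C_k$, then $\chi_k(a)=\chi_{k-1}(a)$. Otherwise $\chi_k(a)$ is the upper or lower part of $C_k$, according to whether $Y_k(a)>\theta_k$. Player $j$ in layer $k$ has reward
$$
r_j=\tfrac12\big(1+a_jv_{j,\chi_{k-1}(a)}\big).
$$

**Lemma 5.** Let $T$ exceed a universal constant $T_0$, and take at most $2T$ independent copies of a clock. With probability at least $1-1/(4T)$, the following hold for every copy, layer $k$ and round $t<T$, where $\sigma$ is the copy's start time and $\approx$ means within $\mu/4$:
$$
Y_k(A^t)\approx y_k(t-\sigma),\qquad 2Y_k(S^t)\approx y_k(t-\sigma-1),\tag{3}
$$
$$
Y_k(\bar A^t)\approx y_k(\overline{t-\sigma}),\qquad 2Y_k(\bar S^t)\approx y_k(\overline{t-\sigma}).\tag{4}
$$
On this event, $\chi_\ell(A^t)=[t-\sigma]$ and $\chi_\ell(\bar A^t)=[\overline{t-\sigma}]$ for $\sigma\le t<T$.

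The next lemma shows that a rule with small regret admits a fine clock. Let $N_C$ be the number of virtual points in the cell $C$.

**Lemma 6.** For $T>T_0$ there is a clock with $\sum_{C\in\mathcal P_\ell}N_C^2\le R_1^2$.

### 5.2 The Lower Bound

**Theorem 7.** For $T>T_0$, $1\le W\le T$ and $n\ge4T^7$,
$$
\mathfrak R(n,T,W)\ge\tfrac1{16}W^{1/3}T^{2/3}-1.
$$

*Proof.* We show that $R_1\ge\frac14W^{1/3}T^{2/3}$. This is immediate if $R_1\ge T/4$, so assume $R_1<T/4$. Take the clock of Lemma 6.

Call $t\in\{1,\dots,T-1\}$ a *tick* if $[\bar t]\ne[\overline{t-1}]$. At a tick, the split that separated these two points gives a layer $k$ with
$$
|y_k(\bar t)-y_k(\overline{t-1})|\ge2\mu.\tag{5}
$$
Call $t<T$ *exposed* if $t-\sigma$ is a tick for some $0\le\sigma<W$. Let $E$ be the number of exposed rounds.

The ticks cut the rounds into intervals, each contained in one cell. Their lengths therefore satisfy $\sum_jL_j^2\le R_1^2$. Intervals longer than $2R_1^2/T$ cover at most $T/2$ rounds, and the first interval covers at most $R_1<T/4$. Every interval other than the first contains $\min\{L_j,W\}$ exposed rounds. Hence
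$$
E\ge\frac T4\min\Big\{1,\frac{WT}{2R_1^2}\Big\}.\tag{6}
$$

Now take $W+1$ independent copies, and start copy $\sigma$ in round $\sigma$ for $\sigma=0,\dots,W$. They use fewer than $4T^7$ players. With superscripts indicating the copy, let
$$
F(s,a)=\mathbf 1\big\{|2Y_k^\sigma(s)-Y_k^{\sigma+1}(a)|>\mu\text{ for some }k\le\ell,\ \sigma<W\big\}.
$$
Work on the event of Lemma 5. In real play, (3) puts both compared quantities within $\mu/4$ of $y_k(t-\sigma-1)$, so $\mathbf F=0$. In an exposed round, (4) and (5) give a virtual difference of at least $3\mu/2$, so $F(\bar S^t,\bar A^t)=1$.

Lemma 1 with $f_t=\mathbf 1\{t\text{ is exposed}\}$ now gives $R\ge E/4-1/4$, so $R_1\ge E$. Since $R_1<T/4$, (6) forces $R_1^3\ge WT^2/8$. ∎

The bound also limits equilibrium learning over a window in which every player is active. The *coarse-correlated-equilibrium gap* of a distribution over profiles is the largest gain available to any player from a fixed stationary deviation.

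**Corollary 8.** Suppose in addition that $W\le T/512$. For every rule, the uniform distribution on $\pi^W,\dots,\pi^{W+T-1}$ has worst-case expected gap at least $\frac1{32}(W/T)^{1/3}-1/T$.

*Proof.* Moving a player's window to $[W,W+T)$ changes its regret by at most $2W\le\frac1{32}W^{1/3}T^{2/3}$. ∎

## 6 A Tight Lower Bound for Unrestricted Skew

We now determine the dependence on $n$. The clocks of Section 5 are too large for this purpose, so we use smaller ones driven by start times. Slowly moving players also keep the real and virtual laws close, so the test $F$ can no longer stay silent in real play. We make its output nearly symmetric instead.

Fix $\alpha\in(1/2,4/7)$ and a rule, and let $T\le n^\alpha$ and $W\ge2T$. Put
$$
w=\min\{T,\lfloor\sqrt n\rfloor\},\qquad m=\lceil n^{3/14}\rceil,\qquad M=\lfloor n/(11m)\rfloor.
$$
Limits are taken as $n\to\infty$, uniformly in $T$, $W$ and the rule. Note that $(T/w)^3=o(m)$.

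### 6.1 Forcing Movement

A *team with offset $\sigma$* consists of $m$ timers and $m$ followers.

A *timer* has one state and starts in round $\sigma+U$, where the variables $U$ are independent and uniform on $\{0,\dots,T-1\}$. Let $h_0$ be a timer's mean idle action, and choose $b_0=\pm1$ with $b_0h_0\le0$. Its reward is $\frac12(1+b_0a_j)$. The team's reading of the time is
$$
X(a)=\frac Tm\sum_{\text{timers }j}e(a_j),\qquad e(a_j)=\frac{b_0a_j-b_0h_0}{1-b_0h_0}\in[-1,1].
$$

A *follower* is a register that starts in round $\sigma$. Its reward is
$$
\tfrac12\big(1+a_j\,g_{k(X(a))}\big),\qquad k(x)=\lfloor4x/w+\vartheta\rfloor.
$$
The signs $g=(g_k)$ and the shift $\vartheta\in[0,1)$ are common to all teams.

For given $(g,\vartheta)$, let $h(t)$ and $\bar h(t)$ be the mean real and virtual actions of a follower with offset $0$. For $t<0$, both denote its mean idle action. Put $\Delta_t=\bar h(t)-\bar h(t-w)$.

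**Lemma 9.** For large $n$, some choice of $(g,\vartheta)$ satisfies $\sum_{t<T}|\Delta_t|\ge\frac17\sqrt{wT}-6R$.

### 6.2 Hiding the Movement

A rule might embed patterns in its actions that reveal the sign of our test. Suitable random weights conceal all such patterns while preserving a mean.

**Lemma 10.** For each integer $q\ge1$ there is a random variable $\xi\in[-1,1]$ with $\mathbb E\xi>0$ and the following property. Let $\mathbf z_1,\dots,\mathbf z_M$ be identically distributed centered vectors in $\mathbb R^T$ with $\|\mathbf z_c\|_2^2\le\lambda\le1$. Let $\xi_c$ be copies of $\xi$ and $\mathbf N$ a standard Gaussian vector, with all these variables independent. Then $\mathbf U=\sum_c\xi_c\mathbf z_c+\mathbf N$ satisfies $\mathrm{TV}(\mathbf U,-\mathbf U)\le M\lambda^q$.

**Theorem 11.** For every $\alpha<4/7$ there are $c_\alpha>0$ and $n_\alpha$ such that, for $n\ge n_\alpha$, $T\le n^\alpha$ and $W\ge2T$,
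$$
\mathfrak R(n,T,W)\ge c_\alpha\min\{T,\ n^{1/4}\sqrt T\}.
$$

*Proof.* Fix $(g,\vartheta)$ from Lemma 9. Take $\xi$ from Lemma 10 with $q\ge1/(4/7-\alpha)$, and put $\beta=\mathbb E\xi$.

**Step 1: The test.** Form $M$ independent units, each of three teams. The *early* team has offset $0$, the *late* team has offset $w$, and the *probe* team has an offset uniform on $\{0,\dots,w-1\}$. Let $a_c^{\rm e}$ and $a_c^{\rm l}$ be the actions of one designated early follower and one designated late follower of unit $c$. With independent copies $\xi_c$ of $\xi$, define
$$
z_c=\frac wm\sum_{\text{probe followers }j}(2s_j-a_j)+a_c^{\rm e}-a_c^{\rm l},\qquad Z=\frac1M\sum_c\xi_cz_c.
$$
Form $M$ further independent pairs of early and late teams. Let $\zeta$ be the sign of the average of $a^{\rm e}-a^{\rm l}$ over these pairs.

Finally, add $p=\lfloor n/12\rfloor$ players whose states are fresh uniform bits in every round. Read these bits as an integer $I\in[0,2^p)$ and put $N=\Phi^{-1}((I+\frac12)2^{-p})$. The test is
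$$
F=\zeta\cdot\operatorname{sign}(Z+N).
$$
This uses $10Mm+p<n$ players, and all start times are below $2T$. The distribution function of $N$ is within $2^{-p}$ of $\Phi$. Treating $N$ as exactly Gaussian therefore changes the law of $\mathbf F$, and each $\bar f^t$, by an exponentially small amount, and we do so below.

**Step 2: Real play is nearly symmetric.** By (2), in every round,
$$
\mathbb E\,z_c(S^t,A^t)=\sum_{\sigma=0}^{w-1}\big[h(t-\sigma-1)-h(t-\sigma)\big]+h(t)-h(t-w)=0.
$$
Since $|z_c|\le5w$, the vectors $\mathbf z_c=(z_c(S^t,A^t)/M)_{t<T}$ satisfy Lemma 10 with $\lambda=25Tw^2/M^2=O(n^{\alpha-4/7})$. The process $\zeta$ is independent of $(Z,N)$. Hence $\mathrm{TV}(\mathbf F,-\mathbf F)\le M\lambda^q+o(1)=o(1)$.

**Step 3: Virtual play is biased.** Fix $t$ and evaluate all quantities on the virtual sample. With $\psi=2\Phi-1$, we have $\bar f^t=\mathbb E[\zeta\psi(Z)\mid\mathcal H]$. Write $Z=Z_1+Z_2$, where $Z_1$ collects the probe terms. We make three replacements.

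First, $Z_2$ is an average of $M$ independent variables in $[-2,2]$ with mean $\beta\Delta_t$. Since $\psi$ is $1$-Lipschitz, replacing $Z_2$ by $\beta\Delta_t$ costs at most $2/\sqrt M$ in $L^1$.

Second, condition on $\mathcal H$. By (2), $Z_1$ is then a sum of $Mm$ independent centered terms, each bounded by $3w/(Mm)$, and it is independent of $\zeta$. Since $Mm\ge n/12$, its variance $V$ is at most $108$, and the third absolute moments of its terms sum to $O(n^{-1/2})$. Replace the terms one at a time by Gaussians of the same variance. Taylor's theorem and the boundedness of $\psi'''$ give
$$
\mathbb E[\psi(Z_1+\beta\Delta_t)\mid\mathcal H]=\psi\big(\beta\Delta_t/\sqrt{1+V}\big)+O(n^{-1/2}).
$$

Third, the main term has magnitude at most $|\Delta_t|$, and Markov's inequality gives $|\Delta_t|\,\mathbb P(\zeta\ne\operatorname{sign}\Delta_t)\le2/\sqrt M$. Replacing $\zeta$ by $\operatorname{sign}\Delta_t$ thus costs at most $4/\sqrt M$ in $L^1$.

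Since $\psi(x)\ge x/2$ on $[0,1]$ and $\sqrt{1+V}<11$, the choice $f_t=\beta|\Delta_t|/22$ satisfies $\mathbb E(f_t-\bar f^t)^+=O(M^{-1/2})$.

**Step 4: Conclusion.** Lemmas 1 and 9 give
$$
R\ge\frac\beta{88}\Big(\frac{\sqrt{wT}}7-6R\Big)-O\Big(\frac T{\sqrt M}\Big).
$$
The last term is $o(\sqrt{wT})$, because $T/w=o(M)$. As $\beta$ depends only on $\alpha$, rearranging proves the theorem. ∎

## 7 Implications for Fully Online Mirror Descent

The algorithm of Etesami (2026a), idling at its initial policy, is a rule in the sense of Definition 1. Theorems 7 and 11 therefore apply to it and to every refinement of it. The algorithm itself also pays a polynomial price in its original setting.

**Proposition 12.** There are universal constants $c,C>0$ with the following property. Let $\delta\in(0,1/4)$ and $C(\delta^{-1}+\log T)^2\le n\le T$. Suppose all players run Algorithm 1 of Etesami (2026a) from round $0$, with floor $\delta$ and stepsize $T^{-1/2}$. Then in some binary game, one player has expected regret at least $c\sqrt{nT}$ against a comparator that respects the floor.

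Thus no sharper analysis of that algorithm can reduce its factor $n$ below $\sqrt n$.

## 8 Conclusion

In games with independent chains, a common clock makes the regret almost independent of the number of players. One round of skew raises it from $\sqrt T$ to $T^{2/3}$ in large populations. Under unrestricted skew, $1/4$ is the optimal exponent of $n$ in a $\sqrt T$ bound.

The lower bounds concern stationary payoffs and rules without identities or shared randomness. They are tight in the stated ranges of $n$ and $T$, and we have not determined the minimax regret outside those ranges. Our algorithm updates once per private epoch and needs bounds on $\kappa$ and $H$. We have not optimized its dependence on them.

## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Lemma 1

Add a single-state *observer* who starts in round $0$ and affects nobody else's reward. Its reward is $\frac12(1+\theta aF)$, where $\theta$ is an independent uniform sign. Let $x^t\in[-1,1]$ be the mean action of its policy in round $t$.

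The observer's play is a randomized function of $\theta\mathbf F$, and this function does not depend on $\theta$. Hence $\mathbb E[\theta x^t]\le\mathrm{TV}(\mathbf F,-\mathbf F)\le1/2$. By (1), the regret against the constant action $\theta$ is
$$
\frac12\sum_t(1-\theta x^t)\bar f^t\ \ge\ \frac12\sum_t(1-\theta x^t)f_t-\sum_t(f_t-\bar f^t)^+.
$$
Taking expectations proves the lemma. ∎

## Appendix B. Omitted Proofs for Section 4

### B.1 Proof of Lemma 2

Fix $i$ and $s$, and drop them from the notation.

**Stability.** Write $\pi,\pi^+$ for consecutive policies and put $e(a)=\eta\pi(a)\hat g(a)$. Then $\|e\|_1\le\eta(1+\eta)\le5\eta/4<1/2$. The update reads $\pi/\pi^+=1-e+\lambda\pi$. The total mass of $\pi^+$ is at least one at $\lambda=0$ and decreases to zero as $\lambda$ grows. So a normalizer $\lambda\ge0$ exists, and $\pi^+\le2\pi$. With $z=(\pi^+-\pi)/\sqrt{\pi\pi^+}$,
$$
\|z\|_2^2=\eta\langle\hat g,\pi^+-\pi\rangle\le\sqrt2\,\|e\|_2\|z\|_2.
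$$
Thus $\|z\|_2\le2\eta$. The first claim follows from $|\log x|\le|x-1|/\sqrt x$.

**Regret for the estimates.** Let $\Psi(p,\pi)=\sum_a\big[\frac{p(a)}{\pi(a)}-1-\log\frac{p(a)}{\pi(a)}\big]\ge0$. The update gives
$$
\eta\langle\hat g,p-\pi^+\rangle=\Psi(p,\pi)-\Psi(p,\pi^+)-\Psi(\pi^+,\pi).
$$
Let $p$ mix the point mass at $a$ with weight $1/T$ on the uniform law. Then $\Psi(p,\pi_0)\le A_{\max}\log T$, and telescoping gives
$$
\sum_{k<K}\langle\hat g_k,p-\pi_k\rangle\le A_{\max}\Lambda/\eta+4\eta K.\tag{7}
$$

**Concentration.** Put $b=\eta/|\mathcal A_i|$. We have $e^{-x}\le1-x+x^2$ for $x\ge0$, and $\mathbb E[X_k(a)^2\mid\mathcal F_{u_k}]\le\pi_k(a)$. Therefore
$$
\mathbb E\big[e^{-bX_k(a)/\pi_k(a)}\mid\mathcal F_{u_k}\big]\le e^{-bq_k(a)+b^2/\pi_k(a)}.
$$
So $\exp\big(b\sum_k(q_k(a)-\hat g_k(a))\big)$ is a supermartingale. Except with probability $e^{-\Lambda}$,
$$
\sum_{k<K}(q_k(a)-\hat g_k(a))\le A_{\max}\Lambda/\eta.\tag{8}
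$$
Also $\langle\hat g_k,\pi_k\rangle=\sum_aX_k(a)+\eta$, with $\sum_aX_k(a)\in[0,1]$. By Azuma's inequality, except with probability $e^{-\Lambda}$,
$$
\sum_{k<K}\langle\hat g_k-q_k,\pi_k\rangle\le\eta K+\sqrt{K\Lambda}\le2\eta K+\Lambda/\eta.\tag{9}
$$
There are at most $2nS_{\max}A_{\max}$ such events. Average (8) under $p$, add (7) and (9), and use $q_k(a)\le\langle q_k,p\rangle+1/T$. ∎

### B.2 Proof of Lemma 3

We begin with a comparison. Suppose two processes start in the same joint state and use the same kernels for at most $3D$ rounds. Suppose that along every path, each player's action probabilities in the two processes differ by a factor of at most $e^{2\eta}$. Each action then contributes at most $(e^{2\eta}-1)^2\le9\eta^2$ to the relative entropy. By the chain rule and Pinsker's inequality, the path laws satisfy
$$
\mathrm{TV}\lesssim\eta\sqrt{nD}.\tag{10}
$$

**The second claim.** Under (b), the profile is constant outside the first and last $W$ rounds of the epoch. Under (a), each other player updates at most once during the epoch. Run the stationary profiles $(\pi_i',\pi_{-i}^t)$ and $(\pi_i',\pi_{-i}^{u_k})$ for $D$ rounds from a common state. Their last expected rewards are within $1/T$ of their values, and by (10) within $O(\eta\sqrt{nD})$ of each other. The same holds with $\pi_{i,k}$ in place of $\pi_i'$.

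**The first claim.** Let $\pi=\pi^{u_k}$, and let $g(s,a)$ be the mean of $r_i$ at the local pair $(s,a)$ when the others follow their stationary laws under $\pi$. Let $Q(s,a)$ be the expected sum of $g$ over $D$ rounds, starting from $(s,a)$ and then following $\pi_i$.

The quantity $Dq_k(s,a)$ is the conditional mean of the $D$-round reward sum when the action at $\tau$ is forced to be $a$, the sum being zero if there is no visit. Freeze all policies at $\pi$ on $[u_k,u_k+3D)$, keeping this forced action. Under (b) nothing changes. Under (a), the mean changes by $O(D\varepsilon)$ by (10).

In the frozen process the players are independent. From round $u_k+D$ on, the law of the others is within $1/T$ of stationarity, and the visit occurs with probability at least $1-1/T$. The strong Markov property gives
$$
|Dq_k(s,a)-Q(s,a)|\lesssim D\varepsilon.
$$
Let $\nu'$ be the state marginal of $\rho'$ and $g^\pi(s)=\sum_a\pi_i(a\mid s)g(s,a)$. One transition from $\rho'$ produces $\nu'$, so the following sum telescopes:
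$$
\sum_{s,a}\rho'(s,a)\big[Q(s,a)-\langle\pi_i(\cdot\mid s),Q(s,\cdot)\rangle\big]=\langle\rho',g\rangle-\nu'(P_i^{\pi_i})^{D-1}g^\pi.
$$
The right side is within $1/T$ of $\Gamma_i^{u_k}(\pi_i')$. ∎

## Appendix C. Omitted Proofs for Section 5

### C.1 Proof of Lemma 5

Consider an ideal system in which each player of layer $k$ is an independent ideal learner for $\mathcal P_{k-1}$, delayed by its start time. Use the same signs and random variables as in the real system.

In the ideal system, each left side of (3) and (4) is an average of $d$ independent variables in $[-2,2]$. By (2), its mean is the corresponding right side. This includes negative times, because play before the first reward is independent of the signs. There are at most $16T^3$ averages. By Hoeffding's inequality, some approximation fails with probability at most
$$
32T^3e^{-d\mu^2/128}=32T^3e^{-T/2048}\le1/(4T).
$$
When none fails, the margin $\mu$ ensures, by induction on $k$, that every decoder $\chi_k$ returns the correct cell of $\mathcal P_k$ on the ideal real and virtual actions. The game's rewards then equal the ideal rewards. By induction on $t$, the two systems coincide. ∎

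### C.2 Proof of Lemma 6

A clock has fewer than $2T$ splits. It therefore suffices to extend any clock whose last partition $\mathcal P$ satisfies $\sum_CN_C^2>R_1^2$. Write $y_C=y_C^{\mathcal P}$.

Take one copy of the clock and one extra register, all starting in round $0$. Give the register reward $\frac12(1+a_jv_{\chi_\ell(a)})$, with fresh uniform signs $(v_C)$. On the event of Lemma 5, it coincides with an ideal learner for $\mathcal P$.

Apply (1) with $b=\operatorname{sign}\sum_CN_Cv_C$. The exceptional event changes each summand by at most $4$, so it changes the expected sum by at most $1$. Thus
$$
2R\ge\mathbb E\Big|\sum_CN_Cv_C\Big|-\sum_{t<T}y_{[\bar t]}(\bar t)-1.
$$
By Khintchine's inequality, the first term is at least $R_1/2=2R+2$. Hence some cell $C$ contains a point $\bar t$ with $y_C(\bar t)\ge1/T$.

Let $u$ be the earliest round for which $u$ or $\bar u$ lies in $C$. The ideal learner's rewards before round $u$ do not involve $v_C$, so $y_C(u)=y_C(\bar u)=0$.

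On $C$, the function $y_C$ therefore takes at most $2T$ values, including $0$ and a value of at least $1/T$. Two consecutive values differ by at least $1/(2T^2)=2\mu$. Splitting $C$ at their midpoint extends the clock. ∎

## Appendix D. Omitted Proofs for Section 6

### D.1 Proof of Lemma 9

Consider one team with offset $0$, and draw the signs $g_k$ and the shift $\vartheta$ independently and uniformly. The timers do not depend on them.

**The reading.** Let $1-\phi(u)$ be the mean of $e(A_j)$ when timer $j$ has been running for $u$ rounds. Since $0\le1-e(a_j)\le1-b_0a_j$, the timer's regret bound gives $\phi\ge0$ and $\sum_{u<T}\phi(u)\le2R$. An idle timer has $\mathbb E\,e(A_j)=0$.

Timers have one state, so $X(A^t)$ and $X(\bar A^t)$ have the same law. Each has variance at most $T^2/m$ and mean
$$
\tau(t)=\sum_{u=0}^t(1-\phi(u)).
$$
Let $\mathcal E$ be the event that $|X(A^u)-\tau(u)|\le w/4$ for all $u<T$. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2Te^{-mw^2/(32T^2)}=o(1/T)$.

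**Followers must track the signs.** Put $G_t=g_{k(\tau(t))}$. Averaging over $\vartheta$,
$$
\mathbb P\big(k(X(\bar A^t))\ne k(\tau(t))\big)\le\frac4w\,\mathbb E|X(\bar A^t)-\tau(t)|\le\frac{4T}{w\sqrt m}.
$$
Since $|\tau(t)|\le T$, the index $k(\tau(t))$ takes at most $10T/w$ values. The Khintchine and Cauchy–Schwarz inequalities give $\mathbb E|\sum_tG_t|\ge\sqrt{wT/40}$. Applying (1) to a follower with $b=\operatorname{sign}\sum_tG_t$ yields
$$
\sum_{t<T}\mathbb E[G_t\bar h(t)]\ge\sqrt{wT/40}-2R-\frac{16T^2}{w\sqrt m}.\tag{11}
$$
The last term is $o(\sqrt{wT})$, because $(T/w)^3=o(m)$.

**Followers cannot anticipate the signs.** Call $t$ *regular* if $\tau(t)-\tau(u)\ge(t-u)/2$ for all $0\le u<t$. Every irregular $t$ ends an interval $(u,t]$ on which $\phi$ averages more than $1/2$. Selecting such intervals greedily from the right covers the irregular rounds by disjoint intervals. Hence at most $4R$ rounds are irregular.

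Let $t$ be regular and $0\le u\le t-w$. On $\mathcal E$ we have $X(A^u)\le\tau(t)-w/4$, so $k(X(A^u))<k(\tau(t))$. Conditionally on $\vartheta$ and on timer paths in $\mathcal E$, the follower's virtual action in round $t-w$ is thus independent of $G_t$. It follows that $|\mathbb E[G_t\bar h(t-w)]|\le\mathbb P(\mathcal E^c)$. For $t<w$ this expectation is zero. Therefore
$$
\sum_{t<T}\mathbb E[G_t\bar h(t-w)]\le4R+o(1).
$$
Subtracting this from (11) gives $\mathbb E\sum_t|\Delta_t|\ge\frac17\sqrt{wT}-6R$ for large $n$. Some $(g,\vartheta)$ attains at least the average. ∎

### D.2 Proof of Lemma 10

The equations $\sum_{j=1}^qx_j(j/q)^k=\mathbf 1\{k=1\}$, for $k=1,3,\dots,2q-1$, form a nonsingular Vandermonde system. Let $\xi=\operatorname{sign}(x_j)\,j/q$ with probability $|x_j|/\|x\|_1$. Then $\mathbb E\xi=1/\|x\|_1>0$, and $\mathbb E\xi^k=0$ for odd $k$ with $3\le k\le2q-1$.

Reversing the sign of one summand at a time, and using the symmetry of $\mathbf N$,
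$$
\mathrm{TV}(\mathbf U,-\mathbf U)\le M\,\mathrm{TV}(\xi\mathbf z+\mathbf N,\,-\xi\mathbf z+\mathbf N).
$$
Relative to the standard Gaussian, these two laws have densities $p_\pm(y)=\mathbb E\exp(\pm\xi\langle\mathbf z,y\rangle-\xi^2\|\mathbf z\|_2^2/2)$. With $(\xi',\mathbf z')$ an independent copy, Gaussian integration gives
$$
\tfrac14\mathbb E\big(p_+(\mathbf N)-p_-(\mathbf N)\big)^2=\mathbb E\sinh\big(\xi\xi'\langle\mathbf z,\mathbf z'\rangle\big)=\sum_{k\text{ odd}}\frac{(\mathbb E\xi^k)^2\,\mathbb E\langle\mathbf z,\mathbf z'\rangle^k}{k!}.
$$
The term $k=1$ vanishes because $\mathbf z$ is centered. The terms with $3\le k\le2q-1$ vanish by the choice of $\xi$. The rest sum to at most $\lambda^{2q}$. By Cauchy–Schwarz, the distance between the two laws is at most $\lambda^q$. ∎

## Appendix E. Omitted Proofs for Section 7

### E.1 Proof of Proposition 12

Put $\eta=T^{-1/2}$ and $x^*=1-2\delta>1/2$. For large $C$ we have $\eta\le\delta/2$. A single-state player has a trivial confidence set. Its mean action therefore follows
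$$
x^{t+1}=\mathrm{proj}_{[-x^*,x^*]}(x^t+\eta\hat G^t),\qquad \hat G^t=A^tr^t/\pi^t(A^t).
$$
Here $\mathbb E|\hat G^t|\le2$ and $\mathbb E(\hat G^t)^2\le2/\delta$.

**The game.** Let $m$ be the largest odd integer with $2m+1\le n$, and form $m$ pairs of players. The first player of pair $j$ has reward zero and a state $u_j=\pm1$ that flips with probability $1/4$, whatever its action. The second has one state and reward $\mathbf 1\{a_j=u_j\}$. A single-state observer has reward
$$
\tfrac12+\tfrac14a(F-b),\qquad F=\operatorname{sign}\sum_ju_ja_j,
$$
where $b\in(0,1/2]$ is chosen below. Under every stationary profile the $u_j$ are independent uniform signs, independent of the $a_j$, so $F$ has mean zero. The observer's regret against the mean action $-x^*$ is therefore $\frac b4\sum_t(x^t+x^*)$.

**The real mean of $F$ is positive.** In each pair, $u_j^t(x_j^{t+1}-x_j^t)\ge0$. When $u_j^tx_j^t\le0$, the projection is inactive and this quantity has conditional mean $\eta$. That case has conditional probability at least $1/4$, because $x_j^t$ is fixed before $u_j^t$ is drawn. For $t>t_0$, the means $c_t=\mathbb E[u_j^tx_j^t\mid\mathcal F_{t_0}]$ thus satisfy $c_{t+1}\ge c_t/2+\eta/8$. With $L=\lceil\log_2(32/\eta)\rceil$, we obtain
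$$
\mathbb E[u_j^tA_j^t\mid\mathcal F_{t-L}]\ge\eta/8.
$$
The pairs are conditionally independent, and the mean of a majority increases in each input mean. When all input means equal $y$, its derivative in $y$ is
$$
m\binom{m-1}{(m-1)/2}2^{1-m}(1-y^2)^{(m-1)/2}\gtrsim\sqrt m\qquad(0\le y\le m^{-1/2}).
$$
Hence $\mathbb E[F^t\mid\mathcal F_{t-L}]\ge2b$ for $b=c'\sqrt{n/T}$, with a small universal constant $c'>0$.

**The observer is misled.** The observer's $\hat G^t$ is an unbiased estimate of $\frac12(F^t-b)$. The projected-gradient inequality gives
$$
\mathbb E\sum_{t<T}(x^*-x^t)(F^t-b)\le4/\eta+2\eta T/\delta.
$$
Dropping the first $L$ terms and replacing $x^t$ by $x^{t-L}$ costs $O(L+L\eta T)$. Since $x^*-x^{t-L}\ge0$, conditioning on $\mathcal F_{t-L}$ gives
$$
\sum_{t<T}\mathbb E(x^*-x^t)\lesssim\frac{(\delta^{-1}+\log T)\sqrt T}{b}\lesssim\frac{(\delta^{-1}+\log T)\,T}{\sqrt n}.
$$
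For large $C$, the sum is at most $T/2$. The expected regret is then at least $\frac b4(2x^*T-T/2)\ge bT/8=c'\sqrt{nT}/8$. ∎
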